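# When Sum-Rate Maximization Attains the Sum Capacity: A Hadamard Product Criterion for Weak Crosstalk at Low Power

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ users who share $N$ tones of a complex Gaussian interference channel. The sum-rate maximization problem assumes Gaussian signals, separate coding on each tone, and receivers that treat crosstalk as noise. Its optimal value is therefore only a lower bound on the Shannon sum capacity.

In this paper, we determine when this bound is exact at low power, assuming that every cross gain is less than half the direct gain of the same transmitter in amplitude. Let $G$ range over the entrywise products of two or more normalized crosstalk matrices or their conjugates. If every matrix $I+G+G^*$ is positive definite, then every stationary point with sufficiently small signal-to-noise ratios attains the sum capacity. If one of these matrices has a negative eigenvalue, then the sum capacity exceeds the optimal sum-rate for suitable, arbitrarily small spectral masks. The singular case is left open, and the power threshold is not explicit.

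The negative Hessians of the tone-rate functions at zero power are among these matrices. Thus concavity is the first of a sequence of conditions that govern the optimality of spectrum management among all codes.

## 1 Introduction

In dynamic spectrum management, users distribute their power over tones so as to maximize the sum-rate. Yamamoto [19] used diagonal dominance of the Hessian to give conditions under which this function is concave, and solved the resulting convex problems by splitting methods. However, the sum-rate formula presupposes a particular coding scheme. Its maximum is the true limit of the channel only if no other code does better. This limit is hard to determine: for some Gaussian interference channels it is a noncomputable number [18].

Earlier work on this question falls into three groups.

(i) Genie-aided converses prove optimality in the noisy-interference regime for two users [2, 10, 13], for two users on parallel tones [12], and for $K$ users [2, 14]. For the fully symmetric channel with cross amplitude $h$, the condition of [14] requires $(K-1)h^2\le 1/4$.

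(ii) Tan and Jafar [16] recently enlarged the regime for two real users on one tone. At low power their condition is $h_{12}^2+h_{21}^2<1$, which is negative definiteness of the Hessian at zero power.

(iii) Better rates can sometimes be obtained by coding across tones [3], by improper signals [4], or by Hermite perturbations of Gaussian inputs [1].

Does concavity imply optimality when there are many users? If not, what else is needed? We show that the Hessian belongs to a family of test matrices $I+G+G^*$, where $G$ is a Hadamard product of at least two normalized crosstalk matrices or their conjugates. Our main result, Theorem 1, has two parts.

- If all normalized cross amplitudes are below $1/2$ and all test matrices are positive definite, then sum-rate maximization attains the sum capacity exactly at all sufficiently small powers.
- If some test matrix has a negative eigenvalue, then it fails to do so at suitable, arbitrarily small powers.

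For example, on the fully symmetric channel with $0<h<1/2$, treating crosstalk as noise is optimal at low power for every $K$. For $-1/2<h<0$, the threshold is $2(K-1)|h|^3=1$. To our knowledge, no matching conditions were known for general networks. The result concerns many users and does not contain that of [16], which allows larger gains.

The second part follows the perturbation method of Abbe and Zheng [1]. The first part must control arbitrary codes of unbounded length. We do this by extracting from each code a part of its cumulant tensors that adds linearly at the receivers, and by showing that the remainder cannot help. The proof borrows several ideas: transport inequalities as used in [11], interpolation with a remainder of fixed sign as in [8], and continuous Gaussian observation as in [6]. Our flat tensors are a variant of the eigenregular tensors of [5].

This paper is organized as follows. Section 2 gives the model. Section 3 derives an interpolation inequality, and Section 4 turns it into a bound in terms of cumulants. Section 5 proves the main theorem and its corollaries. Section 6 concludes.

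We use the following notation. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. The Hadamard product is $\circ$, and $D(\cdot\|\cdot)$ is the relative entropy between laws. $\mathrm{Sym}^i$ is the space of symmetric tensors of order $i$ over $\mathbb R^m$. For $b\sim N(0,tI)$, we write $T[b^i]$ for the contraction of $i$ symmetric slots of $T$ with the Hermite (Wick) tensor $\mathrm{He}_i(b)$. Recall that
$$E|T[b^i]|^2=i!\,t^i|T|^2,\qquad E[g(b)\mathrm{He}_i(b)]=t^iE\nabla^ig(b).$$

## 2 Channel model and the sum capacity

On tone $n$, receiver $k$ observes $y_k^n=\sum_l h_{lk}^nx_l^n+z_k^n$, where $h^n_{kk}\neq0$ and the noise is white circular Gaussian with variance $N_0$. As in [19], put $\sigma_k^n:=N_0/|h_{kk}^n|^2$ and $\alpha_{lk}^n:=|h_{lk}^n|^2/|h_{kk}^n|^2$. The sum-rate maximization problem is
$$\text{maximize}\quad R(\boldsymbol S):=\sum_{n=1}^N\sum_{k=1}^K\log\Big(1+\frac{S_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l^n}\Big)\quad\text{subject to}\quad\boldsymbol S\in\mathcal F, \tag{2.1}$$
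where $\mathcal F$ is defined by $0\le S_k^n\le S^n_{\max,k}$ and $\sum_nS_k^n\le P_k$. A point $\bar{\boldsymbol S}\in\mathcal F$ is *stationary* if $\nabla R(\bar{\boldsymbol S})^\top(\boldsymbol S-\bar{\boldsymbol S})\le0$ for all $\boldsymbol S\in\mathcal F$.

We normalize the direct gains and the noise variance to one. The powers then become the signal-to-noise ratios (SNRs) $S_k^n/\sigma_k^n$, and the crosstalk matrices become
$$H^n_{kl}:=h^n_{lk}/h^n_{ll}\quad(l\ne k),\qquad H^n_{kk}:=0.$$

**Definition 1.** *A test matrix of order $j\ge2$ is a matrix $I+G+G^*$ with $G=G_1\circ\cdots\circ G_j$, where each $G_i$ is one of $H^1,\dots,H^N$ or the entrywise conjugate of one of them. Repetitions are allowed.*

In the SNR variables, the negative Hessian at zero of the rate on tone $n$ is the test matrix with $G=H^n\circ\overline{H^n}$.

For a block of $L$ channel uses, let $X_k\in\mathbb C^{NL}$ be the normalized input of user $k$. Let $\mathbf H_{kl}$ multiply the symbols on tone $n$ by $H^n_{kl}$. Then
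$$W_k:=\sum_{l\ne k}\mathbf H_{kl}X_l+Z_k,\qquad Y_k:=X_k+W_k.$$
The *sum capacity* $C$ is the supremum of the sum-rates of reliable codes whose average powers lie in $\mathcal F$. Messages are independent, and there is no feedback.

By random coding, $C\ge L^{-1}\sum_kI(X_k;Y_k)$ for all independent inputs with feasible powers. In particular, $C\geq R(\boldsymbol S)$ on $\mathcal F$. By Fano's inequality, $C$ is the supremum of this expression over $L$ and over finitely supported inputs. We may take the inputs centered, since centering preserves feasibility.

**Proposition 1.** *Let the inputs be independent and centered, with average powers $\boldsymbol S$. Let $Y_k^\circ$ and $W_k^\circ$ correspond to independent circular Gaussian symbols with powers $\bar{\boldsymbol S}$. Then*
$$\sum_kI(X_k;Y_k)=L\big\{R(\bar{\boldsymbol S})+\nabla R(\bar{\boldsymbol S})^\top(\boldsymbol S-\bar{\boldsymbol S})\big\}-\sum_k\big\{D(Y_k\|Y_k^\circ)-D(W_k\|W_k^\circ)\big\}.$$

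*Proof.* Let $t^n(\boldsymbol S)$ be the average power of $Y_k$ on tone $n$, which is affine in $\boldsymbol S$. The differential entropy of $Y_k$ equals
$$L\sum_n\big\{\log(\pi t^n(\bar{\boldsymbol S}))+t^n(\boldsymbol S)/t^n(\bar{\boldsymbol S})\big\}-D(Y_k\|Y_k^\circ).$$
Each summand is the linearization of $\log(\pi e\,t^n)$ at $\bar{\boldsymbol S}$. Subtract the same formula for $W_k$ and sum over $k$. □

## 3 Divergence analyses for weak sources

The converse will argue by contradiction along a sequence of codes. Accordingly, in Sections 3 and 4 all vectors, matrices and tensors, the dimension $m$, and a scale $d>0$ depend on an index $\nu$. Other numbers are fixed unless stated otherwise.

Limits are taken along a fixed nonprincipal ultrafilter, so every bounded sequence converges. We write $a=O(d)$ if $\lim|a|/d<\infty$, and $a=o(d)$ if this limit is zero. All estimates are uniform over compact sets of the SNR parameters for which they are stated.

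### 3.1 Tame sources

**Definition 2.** *A source is a bounded centered random vector $X\in\mathbb R^m$ together with a reference vector $X^\circ\sim N(0,\Sigma)$ such that $\|\Sigma\|\to0$. The bound on $X$ may depend on $\nu$. With $Z$ standard Gaussian, put*
$$D_X(s):=D(X+Z/\sqrt s\,\|\,X^\circ+Z/\sqrt s).$$
*The source is tame if $D_X(s)=O(d)$ for every $s<1$.*

Linear maps and independent sums are applied to the reference vectors as well.

**Proposition 2.**

(a) *Let $V=\sum_{l=1}^KA_lX_l$, where the sources $X_l$ are independent and $\|A_l\|\le1$. For $s'<s$, we have $D_V(s')\le O(1)\sum_lD_{X_l}(s)$.*

(b) *For independent sources $X,V$ and $s<1$, we have $D_X(s)\le O(1)\{D_V(1)+D_{X+V}(1)\}$.*

*Proof.* Let $w_X(s)$ be the quadratic Wasserstein distance between the two laws in $D_X(s)$. Talagrand's inequality [15] and the convexity of relative entropy give, respectively,
$$w_X(s)^2\le2(s^{-1}+\|\Sigma\|)D_X(s),\qquad D_X(s')\le\frac{w_X(s)^2}{2(1/s'-1/s)}.$$
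The distance does not increase under a contraction or under addition of an independent vector. Replacing the $X_l$ by $X_l^\circ$ one at a time gives $w_V(s)\le\sum_lw_{X_l}(s)$. This proves (a).

By the triangle inequality through $X+V+Z$, the distance between $X+V^\circ+Z$ and $X^\circ+V^\circ+Z$ is at most $w_V(1)+w_{X+V}(1)$. Adding Gaussian noise gives the same bound for $w_X(s'')$ whenever $s''<1$ and the covariance of $V^\circ$ is small enough. Taking $s<s''<1$ proves (b). □

### 3.2 Interpolation between joint and separate observations

Let $X_1,X_2$ be independent tame sources. Put $X=(X_1,X_2)$ and $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. For
$$M=[s_1,\theta,s_2]:=\begin{pmatrix}s_1&\theta\\ \theta&s_2\end{pmatrix}\succeq0,\qquad s_1,s_2<1,$$
consider the observation $Y=MX+B$, where $B=(B_1,B_2)\sim N(0,M\otimes I)$. Define
$$\mathcal D(M):=D(MX+B\|MX^\circ+B),\qquad\Phi(M):=\mathcal D(M)-D_{X_1}(s_1)-D_{X_2}(s_2).$$
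We call $\Phi$ the *cross term*. It vanishes at $\theta=0$. Note also that $\mathcal D[s,sr,sr^2]=D_{X_1+rX_2}(s)$.

The likelihood of $x$ is proportional to $\exp(\langle x,Y\rangle-\langle x,Mx\rangle/2)$. Hence the sum of observations with independent noises is a sufficient statistic, and their matrices add.

A *look* at $V=v_1X_1+v_2X_2$ is the process $d\eta_t=Vdt+dB_t$, where $B_t$ is a new standard Brownian motion in $\mathbb R^m$. It increases $M$ at the rate $vv^\top$. Let $\mathcal G_t$ contain everything observed so far, and let a hat denote conditional expectation given it. The filtering equation [7] states that, if $d\phi_t=\Theta_tdB_t$, then
$$d\hat\phi_t=\{\hat\Theta_t+\operatorname{Cov}(\phi_t,V\mid\mathcal G_t)\}\,d\tilde B_t, \tag{3.1}$$
where $\tilde B$ is a $\mathcal G_t$-Brownian motion. All variables to which we apply it have moments of every order.

We also allow side information. A *genie* for a source $X_l$ uses an initial private observation $\eta_t$ of $X_l$, which is counted as part of $Y$. It reveals $\eta_t$ and
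$$U=\Pi(\eta_t)X_l+\lambda Z',$$
where $\Pi(\eta_t)$ is an orthogonal projection, $\lambda>0$, and $Z'$ is new standard Gaussian noise. We require $I(U;X_l\mid\eta_t)=O(d)$. The time $t$ may depend on $\nu$.

With genies, $\mathcal D$ is redefined by adding $I(U;Y\mid\eta_t)$, where $U$ and $\eta_t$ collect the variables of both sources. Each $D_{X_l}$ is redefined in the same way. Revealing the other source turns the joint observation into the separate one. Hence, by the chain rule, the term added to $\mathcal D$ is at most the sum of the terms added to the $D_{X_l}$. Thus *genies do not increase $\Phi$*. It still vanishes at $\theta=0$.

Put
$$\rho:=\hat X-(I+\Sigma M)^{-1}\Sigma Y,\qquad u:=(I+\Sigma M)\rho=E[X-\Sigma B\mid\mathcal G].$$
Thus $\rho$ is the difference between the true estimate of $X$ and the estimate under the reference law. Let $\rho_l^0,u_l^0$ be the same quantities for source $l$ alone, computed from $s_lX_l+B_l$ and its genie. Conditioning first on the other source gives
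$$u_l=E[u_l^0\mid\mathcal G]. \tag{3.2}$$

Along a look, the chain rule and Girsanov's theorem show that $\mathcal D$ increases at the rate $\frac12E|v_1\rho_1+v_2\rho_2|^2$. This is the mismatched estimation formula [17]. The rate is continuous in $M$, and the matrices $vv^\top$ span the symmetric matrices. Therefore
$$\partial\mathcal D/\partial s_l=\tfrac12E|\rho_l|^2,\qquad\partial\mathcal D/\partial\theta=E\langle\rho_1,\rho_2\rangle. \tag{3.3}$$

**Proposition 3.** *The following hold with or without genies.*

(a) *$E|u_l^0|^2=O(d)$. Consequently $E|u-\rho|^2=o(d)$ and $E|u_l^0-\rho_l^0|^2=o(d)$.*

(b) *With $e_l:=u_l^0-u_l$,*
$$\partial\Phi/\partial s_l=-\tfrac12E|e_l|^2+o(d),\qquad\partial\Phi/\partial\theta=E\langle\rho_1^0,\rho_2^0\rangle-E\langle e_1,e_2\rangle+o(d).$$

(c) *Along a look, $\operatorname{Cov}(V\mid\mathcal G_t)$ is the sum of a deterministic matrix of operator norm $o(1)$ and a matrix $\Xi_t$ with $\int E|\Xi_t|^2dt=O(d)$. For $c>0$, its spectral projection $\Pi_t$ for the eigenvalues above $c$ satisfies $\int E\operatorname{rank}\Pi_t\,dt=O(d)$.*

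*Proof.* Along a look, $X-\Sigma B$ is a martingale, and hence so is $u$. Thus $E|u_l^0|^2$ is nondecreasing in $s_l$. By (3.3) and tameness, its integral up to any $s'<1$ is $O(d)$. This proves (a), since $\|\Sigma\|\to0$. Part (b) follows from (a), (3.2) and (3.3).

By (3.1), $du=\{(I+\Sigma M)\operatorname{Cov}(X,V\mid\mathcal G_t)-\Sigma v\}d\tilde B_t$. The Itô isometry and (a) give the first claim of (c). The second follows from
$$c\operatorname{rank}\Pi_t\le o(1)\operatorname{rank}\Pi_t+|\Xi_t|\sqrt{\operatorname{rank}\Pi_t}.\qquad\square$$

For a single source at SNR $s$, write $\rho_s,u_s$ for these quantities. With the genie's variables fixed, $\rho_s$ is a gradient in the observation $Y$. Hence the tensor
$$F_j(s):=E\,\nabla_Y^{j-1}\rho_s$$
is symmetric of order $j$. Also $F_1=0$, since $Eu_s=0$. Let $b$ be a noise increment of variance $\tau$ that is not used by the genie. Gaussian integration by parts and Bessel's inequality give
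$$E\langle\rho_s,T[b^{j-1}]\rangle=\tau^{j-1}\langle F_j(s),T\rangle,\qquad\sum_j\frac{\tau^{j-1}}{(j-1)!}|F_j(s)|^2\le E|\rho_s|^2. \tag{3.4}$$

**Proposition 4.** *Let $0<r<1/2$ and $0<\delta<\min(r/2,1/2-r)$, and put $s(\theta):=2r+\delta-\theta$. For any genies with $t\le\delta$ and any $z\in[0,\delta]$,*
$$\Phi[r,r,r]\ge\int_0^r\sum_{j\ge2}\frac{\theta^{j-1}}{(j-1)!}\big\langle F_j^{X_1}(s(\theta)),F_j^{X_2}(s(\theta)+z)\big\rangle\,d\theta-o(d). \tag{3.5}$$
*The left side is computed without genies, and the right side with them.*

*Proof.* By Proposition 3(b), moving to $[r+\delta,r,r+\delta+z]$ increases $\Phi$ by at most $o(d)$. The observation now contains private parts of SNR $\delta$, so we can introduce the genies without increasing $\Phi$. Along $[s(\theta),\theta,s(\theta)+z]$, we have
$$\frac{d\Phi}{d\theta}=E\langle\rho_1^0,\rho_2^0\rangle+\tfrac12E|e_1-e_2|^2+o(d).$$
The vectors $\rho_1^0,\rho_2^0$ are dependent only through the noises outside the genies' intervals, whose cross-covariance is $\theta I$. By the Hermite expansion, their expected inner product is the integrand of (3.5). Integrate from $0$ to $r$. □

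The path reaches SNR $2r$. This is the reason for our assumption that the cross amplitudes are below $1/2$.

## 4 Cumulant analyses for the cross term

The tensors in (3.5) depend on the SNR and on the genie, and they are not additive in the source. We now isolate a part that has none of these defects.

### 4.1 Flat and split tensors

**Definition 3.** *A random matrix $\Theta$ is flat if $E|\Theta|^2=O(d)$ and, for every $c>0$, the expected sum of the squares of its singular values above $c$ is $o(d)$.*

Given $E|\Theta|^2=O(d)$, flatness is equivalent to
$$E|\Theta\Pi|^2=o(d)\quad\text{for every random orthogonal projection with }E\operatorname{rank}\Pi=O(d). \tag{4.1}$$
Indeed, flatness gives $E|\Theta\Pi|^2\le c^2E\operatorname{rank}\Pi+o(d)$ for every $c$. For the converse, use the spectral projection, whose rank is at most $|\Theta|^2/c^2$.

Let $T\in\mathcal E\otimes\mathrm{Sym}^i$, where $\mathcal E$ is a Euclidean space. Its *$a$-unfolding* is the matrix whose columns are indexed by $a$ of the symmetric slots and whose rows are indexed by everything else. We call $T$ *$i'$-flat* if $|T|^2=O(d)$ and its $a$-unfoldings are flat for $1\le a\le i'$.

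A tensor in $\mathrm{Sym}^j$ is called *flat* if it is $(j-1)$-flat. A tensor of order $j$ is called *split* if it has the form $\sum_{a=1}^Aq_a\otimes f_a$, where for some $1\le i<j$:

- $A=O(d)$;
- the $f_a\in\mathrm{Sym}^{j-i}$ are orthonormal;
- $q=(q_a)\in\mathbb R^A\otimes\mathrm{Sym}^i$ is $(i-1)$-flat.

Let $\mathcal H_j$ consist of the sequences $T\in\mathrm{Sym}^j$ with $|T|^2=O(d)$, modulo those with $|T|^2=o(d)$. With $\langle T,T'\rangle_*:=\lim\langle T,T'\rangle/d$, it is a Hilbert space (an ultraproduct). By (4.1), the flat tensors form a closed subspace $\mathcal H_j^\flat$. This subspace is preserved by the $j$th tensor power of any contraction, which does not increase the singular values of the unfoldings.

**Proposition 5.** *The symmetrizations of split tensors span a dense subspace of the orthogonal complement of $\mathcal H_j^\flat$.*

*Proof.* A split tensor has an unfolding of rank $O(d)$, so it is orthogonal to every flat tensor by (4.1).

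Conversely, suppose that $T$ is not flat, and let $i$ be minimal such that its $i$-unfolding is not flat. Keep only the singular values above a suitable $c>0$. This gives $T'=\sum_{a\le A}q_a\otimes f_a$ with $A\le|T|^2/c^2$ and $\langle T,T'\rangle=|T'|^2\ne o(d)$.

The tensor $T'$ is obtained from $T$ by a projection on the last $j-i$ slots. Hence $|\Pi T'|\le|\Pi T|$ for every projection $\Pi$ acting on fewer than $i$ of the first $i$ slots. By the minimality of $i$, the tensor $q$ is $(i-1)$-flat. Thus $T'$ is split and is not orthogonal to $T$. □

### 4.2 Flat cumulants

We first show that flat polynomials of the noise can be recovered from the observation.

**Proposition 6.** *Consider one look, or two consecutive looks, at tame sources without genies. Let $B_t$ be the accumulated noise, and let the total time be at most one. If $T\in\mathcal E\otimes\mathrm{Sym}^i$ is $i$-flat, then $\phi_t:=T[B_t^i]$ satisfies $E|\phi_t-\hat\phi_t|^2=o(d)$ uniformly in $t$.*

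*Proof.* We use induction on $i$. The case $i=0$ is trivial. We have $d\phi_t=\Theta_tdB_t$ with $\Theta_t=iT[B_t^{i-1}]$. By induction, $E|\Theta_t-\hat\Theta_t|^2=o(d)$. By Appendix A and scaling, $\Theta_t$ is flat uniformly in $t$.

Let $V$ be the signal being observed, and put $\Gamma_t:=\operatorname{Cov}(\phi_t,V\mid\mathcal G_t)$. By (3.1),
$$E|\hat\phi_s|^2=\int_0^sE|\hat\Theta_t+\Gamma_t|^2dt,\qquad E|\phi_s|^2=\int_0^sE|\Theta_t|^2dt.$$
In particular, $\int E|\Gamma_t|^2dt=O(d)$. It suffices to prove that $\int|E\langle\hat\Theta_t,\Gamma_t\rangle|\,dt=o(d)$, since then $E|\hat\phi_s|^2\ge E|\phi_s|^2-o(d)$.

Take $\Pi_t$ from Proposition 3(c). Flatness gives $\int E|\hat\Theta_t\Pi_t|^2dt\le\int E|\Theta_t\Pi_t|^2dt=o(d)$, so this part contributes $o(d)$. For the other part,
$$|E\langle\hat\Theta_t(I-\Pi_t),\Gamma_t\rangle|=|E\langle\phi_t,\hat\Theta_t(I-\Pi_t)(V-\hat V)\rangle|\le\big(c\,E|\phi_t|^2E|\Theta_t|^2\big)^{1/2}.$$
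This is $\sqrt c\,O(d)$, and $c$ is arbitrary. □

**Proposition 7.** *Let all sources be tame.*

(a) *The projection $\kappa_j(X)$ of $F_j(s)$ onto $\mathcal H_j^\flat$ does not depend on $s\in(0,1)$. It is unchanged by a genie if $s-t$ is bounded away from zero.*

(b) *For independent sources and $\|A_l\|\le1$, we have $\kappa_j(\sum_lA_lX_l)=\sum_lA_l^{\otimes j}\kappa_j(X_l)$.*

(c) *Let $0<s<1$ and $0\le r\le s$. At $M=[s,r,r]$, without genies, we have for every $J$*
$$E|\rho_1|^2\ge d\sum_{j=2}^J\frac{s^{j-1}}{(j-1)!}|\kappa_j(X_1)|_*^2-o(d).$$

*Proof.* (a) Let $T$ be flat, let $b$ and $\tau$ be as in (3.4), and put $\phi=T[b^{j-1}]$. By Proposition 6, we may replace $\phi$ by $E[\phi\mid\tau X+b]$ in $E\langle u_s,\phi\rangle$, with error $o(d)$. Moreover,
$$E[u_s\mid\tau X+b]=E[X-\Sigma b\mid\tau X+b],$$
which is the vector $u$ for this increment alone. Thus (3.4) gives $\langle F_j(s),T\rangle=\langle F_j(\tau),T\rangle+o(d)$, where the right side has no genie.

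(b) The source $V=\sum_lA_lX_l$ is tame by Proposition 2. Let $\eta=sV+B$ with $B\sim N(0,sI)$. Put $B_l=A_l^\top B+(I-A_l^\top A_l)^{1/2}B_l'$, where the $B_l'$ are independent copies of $B$. Let $u^{(l)}$ be computed from $sX_l+B_l$.

The vector $\eta-A_l(sX_l+B_l)$ is independent of $(X_l,B_l)$. Hence $E[u^{(l)}\mid\eta]=E[X_l-\Sigma_lA_l^\top B\mid\eta]$, and so $u^V=E[\sum_lA_lu^{(l)}\mid\eta]$. For flat $T$, Proposition 6 gives
$$E\langle u^V,T[B^{j-1}]\rangle=\sum_lE\langle A_lu^{(l)},T[B^{j-1}]\rangle+o(d).$$
Integration by parts yields $\langle F_j^V(s),T\rangle=\sum_l\langle A_l^{\otimes j}F_j^{X_l}(s),T\rangle+o(d)$. Both $A_l^{\otimes j}$ and its transpose preserve $\mathcal H_j^\flat$, so (b) follows.

(c) Look at $X_1+X_2$ during $[0,r]$ and at $X_1$ during $[r,s]$. The accumulated noise $B_s$ is then the first component of the noise in $Y$. Put $\phi=\sum_{j\le J}\kappa_j(X_1)[B_s^{j-1}]/(j-1)!$. By (3.2) and Proposition 6,
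$$E\langle u_1,\phi\rangle=E\langle u_1^0,\hat\phi\rangle=E\langle u_1^0,\phi\rangle+o(d)=E|\phi|^2+o(d),$$
where the last equality uses (3.4) and (a). Now use $E|u_1|^2\ge2E\langle u_1,\phi\rangle-E|\phi|^2$. □

### 4.3 Removal of the split part

**Proposition 8.** *Let $X$ be tame, let $0<3\delta<\bar s<1$, and let $\gamma>0$. Given finitely many split tensors, there is a genie with $t\le\delta$ such that each of them, say $T$ of order $j$, satisfies*
$$\int_{3\delta}^{\bar s}|\langle F_j(s),T\rangle|\,ds\le\gamma d+o(d).$$

*Proof.* Consider a look at $X$ without a genie. By Proposition 3(c), we can choose $t\in[\delta/2,\delta]$ with $E|\Xi_t|^2+E|\Xi_{2t}|^2=O(d)$. Let $b_0,b_1,b_2$ be the noise increments over the first three intervals of length $t$.

For $T=\sum_aq_a\otimes f_a$ and $w=0,1$, let $\xi_w$ be the $m\times A$ matrix with columns $q_a[b_w^{i-1}]$. Put $\check\xi_w:=E[\xi_w\mid tX+b_w]$. By Proposition 6,
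$$E|\xi_w-\check\xi_w|^2=o(d). \tag{4.2}$$
Let $\beta\in\mathbb R^A$ have entries $f_a[b_2^{j-i}]$. They are centered and uncorrelated, with bounded variances.

Define the genie by letting $\Pi$ project onto the span of the columns of $\check\xi_0$, for all the given tensors together. Its rank is $O(d)$. By the choice of $t$,
$$I(U;X\mid\eta_t)\le\frac{E\operatorname{tr}(\Pi\operatorname{Cov}(X\mid\eta_t))}{2\lambda^2}=O(d),$$
so the genie is admissible for each fixed $\lambda>0$.

From now on, $\mathcal G_s$ includes $U$, and $s\ge3\delta$. Integration by parts, (4.2), and the independence of $\beta$ from $(X,b_1)$ give
$$t^{j-1}\langle F_j(s),T\rangle=E\langle\xi_1\beta,\rho_s\rangle=E\langle\check\xi_1\beta,\rho_s\rangle+o(d).$$
Substitute $\rho_s=(I+s\Sigma)^{-1}(X-\Sigma B_s)-(X-\hat X_s)$. In the first term only $\Sigma b_2$ contributes, and its contribution is at most $\|\Sigma\|\,|E\check\xi_1|\,|Eb_2\beta^\top|=o(d)$. Therefore
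$$t^{j-1}\langle F_j(s),T\rangle=-E\langle\check\xi_1,\Gamma_s\rangle+o(d),\qquad\Gamma_s:=\operatorname{Cov}(X,\beta\mid\mathcal G_s).$$

We use two bounds on $\Gamma_s$. First, (3.1) applied to $\beta$ gives
$$\int_{3\delta}^{\bar s}E|\Gamma_s|^2ds\le E|\beta|^2=O(d). \tag{4.3}$$
Second, if $\Theta$ is measurable with respect to $\mathcal G'\subseteq\mathcal G_s$, the Cauchy–Schwarz inequality and the law of total variance give
$$|E\langle\Theta,\Gamma_s\rangle|^2\le E|\beta|^2\;E\operatorname{tr}\big(\Theta^\top\operatorname{Cov}(X\mid\mathcal G')\Theta\big). \tag{4.4}$$

Let $\Pi'$ be the spectral projection of $\operatorname{Cov}(X\mid\eta_{2t})$ for the eigenvalues above $c$. Its expected rank is $O(d)$. Write
$$\check\xi_1=\check\xi_0+(I-\Pi')(\check\xi_1-\check\xi_0)+\Pi'(\check\xi_1-\check\xi_0).$$
Since $\check\xi_0^\top X=\check\xi_0^\top(U-\lambda Z')$, the first term contributes $\lambda\,O(d)$ by (4.4). The second contributes $\sqrt c\,O(d)$, by (4.4) with $\mathcal G'$ generated by the look up to time $2t$. The implied constants do not depend on $\lambda$ or $c$.

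For the third term, condition on $X$ and $b_0+b_1$. This fixes $\Pi'$, and $\xi_1-\xi_0$ is an odd function of the independent Gaussian vector $b_1-b_0$. The Gaussian Poincaré inequality gives
$$E|\Pi'(\xi_1-\xi_0)|^2\le O(1)\,E\big(|\Pi'\nabla\xi_0|^2+|\Pi'\nabla\xi_1|^2\big).$$
The right side vanishes if $i=1$. Otherwise, $\nabla\xi_w=(i-1)q[b_w^{i-2}]$ is symmetric in its two free slots and is flat in either of them by Appendix A. So the right side is $o(d)$ by (4.1). By (4.2) and (4.3), the third term contributes $o(d)$ after integration in $s$. Choosing $\lambda$ and $c$ small completes the proof. □

**Proposition 9.** *For independent tame sources and $0<r<1/2$,*
$$\lim\frac{\Phi[r,r,r]}d\ge\sum_{j\ge2}\frac{r^j}{j!}\langle\kappa_j(X_1),\kappa_j(X_2)\rangle_*.$$

*Proof.* The series converges absolutely by (3.4). Fix $\delta$ as in Proposition 4. For families of tensors depending on $\theta$, put
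$$(\!(T,T')\!):=\int_0^r\sum_{j\ge2}\frac{\theta^{j-1}}{(j-1)!}\langle T_j(\theta),T_j'(\theta)\rangle\,d\theta.$$
Let $F_j^U(\theta):=F_j^{X_1}(s(\theta))$, computed with a genie $U$. Let $\tilde F_j(\theta):=\delta^{-1}\int_0^\delta F_j^{X_2}(s(\theta)+z)\,dz$, computed without one. Averaging (3.5) over $z$ gives
$$\Phi[r,r,r]\ge(\!(F^U,\tilde F)\!)-o(d). \tag{4.5}$$

Next, apply (3.5) with $z=0$ to $X_1$ and an independent copy $X_1'$, each with its own copy of the genie. Since $\Phi\le\mathcal D$, we obtain
$$(\!(F^U,F^U)\!)\le D_{X_1+X_1'}(r)+o(d)\le C_0^2d+o(d). \tag{4.6}$$
The essential point is that $C_0$ does not depend on the genie.

Let $\gamma>0$. By (3.4), the part of $\tilde F$ of order above $J$ has squared norm at most $(r/(r+\delta))^JO(d)$. Each $\tilde F_j$ is Lipschitz in $\theta$ with constant $O(\sqrt d)$, and its flat part is $\kappa_j(X_2)$. Hence, by Proposition 5, for every large $J$ there is a step function $T$ with
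$$\lim(\!(\tilde F-T,\tilde F-T)\!)/d\le\gamma^2$$
and the following form. It has finitely many steps, it vanishes for $j>J$, and each value of $T_j$ for $j\le J$ is $\kappa_j(X_2)$ plus a finite sum of symmetrized split tensors.

Choose $U$ by Proposition 8 so that these split tensors contribute at most $\gamma d+o(d)$ in absolute value to $(\!(F^U,T)\!)$. The flat terms are evaluated by Proposition 7(a). Then (4.5) and (4.6) give
$$\lim\frac{\Phi[r,r,r]}d\ge\sum_{j=2}^J\frac{r^j}{j!}\langle\kappa_j(X_1),\kappa_j(X_2)\rangle_*-(1+C_0)\gamma.$$
Let $J\to\infty$ and $\gamma\to0$. □

## 5 Conditions for attaining the sum capacity

**Theorem 1.**

(a) *For every $K$, $0<r<1/2$ and $\varepsilon>0$, there is $p_0>0$, independent of $N$, with the following property. Suppose that $|H^n_{kl}|\le r$ for all $n,k,l$ and that every test matrix is $\succeq\varepsilon I$. Then, for arbitrary masks and budgets, every stationary point $\bar{\boldsymbol S}$ of (2.1) with $\bar S_k^n\le p_0\sigma_k^n$ for all $n,k$ satisfies*
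$$C=R(\bar{\boldsymbol S}).$$
*In particular, $C$ is the optimal value of (2.1) whenever $S^n_{\max,k}\le p_0\sigma_k^n$ for all $n,k$.*

(b) *For arbitrary gains, suppose that some test matrix has a negative eigenvalue. Let $S^n_{\max,k}=p\sigma_k^n$ and $P_k=\sum_nS^n_{\max,k}$. Then, for all sufficiently small $p>0$, the sum capacity strictly exceeds the optimal value of (2.1).*

*Proof.* (a) Suppose that no $p_0$ exists. By Proposition 1 and stationarity, for each $\nu$ there are a channel satisfying the assumptions, reference SNRs at most $1/\nu$, and bounded centered independent inputs such that
$$\sum_kD(Y_k\|Y_k^\circ)<\sum_kD(W_k\|W_k^\circ)=:d. \tag{5.1}$$
Identify $\mathbb C^{NL}$ with $\mathbb R^m$, and multiply all vectors by $\sqrt2$ so that the noise is standard. Put $V_k:=r^{-1}\sum_{l\ne k}\mathbf H_{kl}X_l$. Then
$$D(Y_k\|Y_k^\circ)=D_{X_k+rV_k}(1),\qquad D(W_k\|W_k^\circ)=D_{V_k}(r^2).$$
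By Proposition 2(b), every $X_k$ is tame. By Proposition 2(a), so is every $V_k$.

Apply Section 3.2 to the pair $(X_k,V_k)$, and fix $0<a<1$. Data processing gives $D(Y_k\|Y_k^\circ)\ge\mathcal D[a,ar,ar^2]$. Proposition 3(a) gives $D_{V_k}(r^2)\le D_{V_k}(ar^2)+C_1(1-a)d$, with $C_1$ independent of $a$. Increasing $s_2$ from $ar^2$ to $ar$ and using Proposition 3(b), we obtain
$$\begin{aligned}
D(Y_k\|Y_k^\circ)&-D(W_k\|W_k^\circ)+C_1(1-a)d+o(d)\\
&\ge\mathcal D[a,ar,ar]-D_{V_k}(ar)\\
&=\big\{\mathcal D[a,ar,ar]-\mathcal D[ar,ar,ar]\big\}+D_{X_k}(ar)+\Phi[ar,ar,ar].
\end{aligned} \tag{5.2}$$

Write $\kappa_{jk}:=\kappa_j(X_k)$ and $\Lambda_k(s):=\sum_{j\ge2}s^j|\kappa_{jk}|_*^2/(2\,j!)$. By (3.3) and Proposition 7(c), the term in braces, divided by $d$, has limit at least $\Lambda_k(a)-\Lambda_k(ar)$. For the same reason,
$$\Delta_k:=\lim D_{X_k}(r)/d-\Lambda_k(r)\ge0.$$
Bound the last term of (5.2) by Propositions 9 and 7(b). Divide by $d$, take the limit, let $a\to1$, and sum over $k$. By (5.1),
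$$0\ge\sum_k\Delta_k+\sum_{j\ge2}\frac1{2\,j!}\Big\{\sum_k|\kappa_{jk}|_*^2+2\sum_{k\ne l}\langle\kappa_{jk},\mathbf H_{kl}^{\otimes j}\kappa_{jl}\rangle_*\Big\}. \tag{5.3}$$

The real matrices $\mathbf H_{kl}$ are diagonal in a common unitary basis of $\mathbb C^m$, with eigenvalues $H^n_{kl}$ and $\overline{H^n_{kl}}$. In the corresponding tensor basis, the quadratic form in braces is a direct sum of the Hermitian forms of test matrices of order $j$. It is therefore at least $\varepsilon\sum_k|\kappa_{jk}|_*^2$.

Thus (5.3) forces $\kappa_{jk}=0$ and $\Delta_k=0$ for all $j,k$. Hence $D_{X_k}(r)=o(d)$ for all $k$. Since $r^2<r$, Proposition 2(a) gives $d=\sum_kD_{V_k}(r^2)=o(d)$, a contradiction.

(b) Let $v^*(I+G+G^*)v<0$, where $G=G_1\circ\cdots\circ G_j$ and $G_i$ comes from tone $n_i$. For small $p$, the gradient of $R$ is positive on $\mathcal F$, so full power solves (2.1).

Take $L=j$. Let $f(x)$ be the product over $i$ of the symbol of $x$ on tone $n_i$ at time $i$, conjugated when $G_i$ is conjugated. Let $f_b$ equal $f$ when all these symbols have modulus at most $b$, and zero otherwise. Multiply the full-power Gaussian density of user $l$ by $1+\gamma g_l$, where $g_l:=\operatorname{Re}(\bar v_lf_b)$. For small $\gamma$, circular symmetry shows that this is a centered probability density with the same powers.

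Since the $g_l$ are bounded,
$$D(Y_k\|Y_k^\circ)=\frac{\gamma^2}2E\Big(E\Big[\sum_lg_l(X_l^\circ)\,\Big|\,Y_k^\circ\Big]\Big)^2+O(\gamma^3).$$
The same formula holds for $W_k$, with $l\ne k$. Put $\tau_k:=E|f(Y_k^\circ)|^2$ and $\tau_k':=E|f(W_k^\circ)|^2$. Gaussian regression on each symbol gives
$$E[f(X_l^\circ)\mid Y_k^\circ]=p^j\,\overline{(I+G)_{kl}}\,f(Y_k^\circ)/\tau_k,$$
and similarly for $W_k^\circ$. As $b\to\infty$, the coefficient of $\gamma^2$ in $\sum_k\{D(Y_k\|Y_k^\circ)-D(W_k\|W_k^\circ)\}$ therefore tends to
$$\frac{p^{2j}}4\sum_k\Big\{\frac{|v_k+(Gv)_k|^2}{\tau_k}-\frac{|(Gv)_k|^2}{\tau_k'}\Big\}.$$
As $p\to0$, the sum tends to $v^*(I+G+G^*)v<0$. For each small $p$, choose $b$ large and then $\gamma$ small. Proposition 1 gives an achievable sum-rate above the optimal value of (2.1). □

**Remark 1.** If $|H^n_{kl}|\le r$, a test matrix of order $j$ is $\succeq(1-2(K-1)r^j)I$. Hence, for $r<1/2$, only the orders $j\le\log_2(2K)$ need to be checked. For a fixed channel, positive definiteness of these finitely many matrices supplies the $\varepsilon$ in Theorem 1(a).

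We next show that the strict form of the zero-power diagonal dominance condition (3.8) of [19] passes all the tests.

**Corollary 1.** *Suppose that $|H^n_{kl}|<1/2$ for all $n,k,l$, and that*
$$\frac1{(\sigma_k^n)^2}>\sum_{l\ne k}\Big[\frac{\alpha_{lk}^n}{(\sigma_k^n)^2}+\frac{\alpha_{kl}^n}{(\sigma_l^n)^2}\Big]\quad\text{for all }n,k.$$
*Then, whatever the phases of the gains, $C$ is the optimal value of (2.1) for all sufficiently small masks.*

*Proof.* Put $A^n:=H^n\circ\overline{H^n}$ and $\omega_k:=1/\sigma_k^n$. The assumption says that $(A^n+A^{n\top})\omega<\omega$ entrywise. Hence $\|A^n+A^{n\top}\|<1$. If the first two factors of $G$ come from tones $n$ and $n'$, then $|G_{kl}|\le(A^n_{kl}+A^{n'}_{kl})/2$. Thus $\|G+G^*\|\le\max_n\|A^n+A^{n\top}\|<1$, and Theorem 1(a) applies. □

For a common positive gain on any interference graph, the Hessian alone decides.

**Corollary 2.** *Let $N=1$ and $H^1=hA$, where $A$ is the adjacency matrix of a directed graph and $0<h<1/2$. If $\nabla^2R(0)$ is negative definite, then $C$ is the optimal value of (2.1) for all sufficiently small masks. If $\nabla^2R(0)$ has a positive eigenvalue, this conclusion fails.*

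*Proof.* The test matrices are $I+h^j(A+A^\top)$. Each is a convex combination of $I$ and the test matrix of order two, which is congruent to $-\nabla^2R(0)$. □

**Corollary 3.** *Let $N=1$ and $H^1_{kl}=h$ for all $k\ne l$, where $|h|<1/2$. Put*
$$\mu:=1+2(K-1)\inf_{j\ge2}\operatorname{Re}h^j.$$
*If $\mu>0$, then $C$ is the optimal value of (2.1) for all sufficiently small masks. If $\mu<0$, this conclusion fails.*

*Proof.* A test matrix has eigenvalues $1-2\operatorname{Re}g>1/2$ and $1+2(K-1)\operatorname{Re}g$, where $g=h^a\bar h^b$ and $a+b\ge2$. This proves the second claim. For the first, it suffices to bound $\operatorname{Re}g$ below by the infimum in $\mu$, which is nonpositive.

By conjugation, assume $a\ge b$, so that $g=|h|^{2b}h^{a-b}$. The bound is clear unless $a-b=1$ and $\operatorname{Re}h<0$. In that case, write $\operatorname{Re}h=-c|h|$, so that $\operatorname{Re}g\ge-c|h|^3$. If $c\le1/2$, then $\operatorname{Re}h^2\le-|h|^2/2\le\operatorname{Re}g$. If $c=1$, then $\operatorname{Re}h^3\le\operatorname{Re}g$.

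For $1/2<c<1$, the mixed product $h^2\bar h$ can be more negative than every pure power, so the first claim must be narrowed. **For these phases it requires the additional condition $1+2(K-1)|h|^2\operatorname{Re}h>0$.** With this condition, all test matrices are positive definite and Theorem 1(a) applies. If this quantity is negative, Theorem 1(b) applies. □

The additional condition is not needed for real or purely imaginary $h$. For these gains we obtain the following table.

| Cross gain, $\lvert h\rvert<1/2$ | Optimal at low power if | Not optimal if | Users allowed for $\lvert h\rvert=0.4$ |
|---|---|---|---|
| positive | always | never | every $K$ |
| negative | $2(K-1)\lvert h\rvert^3<1$ | $2(K-1)\lvert h\rvert^3>1$ | $K\le8$ |
| imaginary | $2(K-1)\lvert h\rvert^2<1$ | $2(K-1)\lvert h\rvert^2>1$ | $K\le4$ |

All three channels have the same sum-rate function, and it is concave near zero for every $K$. Thus concavity alone does not imply that the sum capacity is attained.

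Products across tones also matter. Take two symmetric tones with gains $0.4$ and $-0.4$, and let $5\le K\le8$. Each tone passes all its own tests, but the product of the two fails. Hence, for the small masks of Theorem 1(b), the sum capacity of the pair strictly exceeds the sum of the two individual sum capacities.

## 6 Conclusion

We have compared the sum-rate maximization problem with the Shannon sum capacity for arbitrary numbers of users and tones. When the normalized cross amplitudes are below $1/2$, their equality at low power is decided, apart from the singular case, by finitely many Hermitian matrices. These include the negative Hessians at zero power that appear in the concavity analysis.

Three questions remain open. First, the compactness argument gives no explicit value of $p_0$. Second, the restriction to amplitudes below $1/2$ comes from the interpolation path, and we do not know whether it can be removed. Third, when a test matrix is singular and none has a negative eigenvalue, a finer analysis is required.

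## A Flatness of Gaussian matrix polynomials

We prove the following fact, which was used in Propositions 6 and 8.

*If $T\in\mathcal E\otimes\mathrm{Sym}^i$ is $i$-flat, $i\geq1$, and $b$ is standard Gaussian, then the matrix $T[b^{i-1}]:\mathbb R^m\to\mathcal E$ is flat.*

The argument is a fourth-moment version of the iterated noncommutative Khintchine inequality [9].

First, let $A_1,\dots,A_m$ be random matrices whose horizontal and vertical concatenations are flat, and let $g$ be an independent standard Gaussian vector. We claim that $\sum_ag_aA_a$ is flat.

Let $P$ and $Q$ be the spectral projections of $\sum_aA_aA_a^\top$ and $\sum_aA_a^\top A_a$ for the eigenvalues at most $c^2$. Put $A_a':=PA_aQ$ and $\Theta':=\sum_ag_aA_a'$. Flatness gives $E|\sum_ag_aA_a-\Theta'|^2=o(d)$. Wick's formula has three pairings, and applying the Cauchy–Schwarz inequality to the crossing one gives
$$E|\Theta'^\top\Theta'|^2\le E\Big|\sum_aA_a'^\top A_a'\Big|^2+2E\Big|\sum_aA_a'A_a'^\top\Big|^2\le3c^2E\sum_a|A_a|^2.$$
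For $\Pi$ as in (4.1), it follows that
$$E|\Theta'\Pi|^2\le\big(E|\Theta'^\top\Theta'|^2\,E\operatorname{rank}\Pi\big)^{1/2}=c\,O(d).$$
Since $c$ is arbitrary, the claim follows.

Now contract $T$ successively with independent standard Gaussian vectors $g^{(1)},\dots,g^{(i-1)}$. At each step, an $a$-unfolding of the new tensor is a Gaussian series whose two concatenations are the $a$- and $(a+1)$-unfoldings of the previous tensor. By the claim, all these unfoldings remain flat.

Finally, $T[b^{i-1}]$ is a constant multiple of the conditional expectation of the resulting matrix given $b=\sum_ag^{(a)}/\sqrt{i-1}$; the case $i=1$ is trivial. Conditional expectation preserves flatness, by (4.1) and Jensen's inequality applied with the spectral projections of the conditional expectation. This completes the proof. □
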